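\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Restarted Momentum Competes with the Smoothest Path\\ to Gradient Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is in \emph{gradient equilibrium} when its gradients average to zero. Momentum is known to improve worst-case bounds on the roughness of such a learner's iterates. We ask whether, on each individual loss sequence, the learner can be as smooth as the smoothest equilibrium path chosen in hindsight. Up to constants, it can. For smooth losses that are strongly convex on average, we give a restarted momentum method whose roughness is within a constant factor of that of every path whose gradient sums stay below a given level $E$. This holds simultaneously for all differences up to any fixed order, all convex penalties on them, and all horizons $T$, with no additive term and no dependence on dimension. The method's own gradient sums are $O(E)$ at typical times and $O(E\log T)$ at all times. The logarithm is necessary: the smallest uniform bound compatible with a large competitive ratio $\rho$ is $\Theta(E(1+\log T/\log\rho))$. We extend the smoothness guarantee to logistic loss, and to quantile loss when the data have densities bounded above and below. No momentum method with preset coefficients has these guarantees, and heavy ball fails even when tuned in hindsight.
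\end{abstract}

\section{Introduction}

\citet{ajt} introduced gradient equilibrium (GEQ) as a goal for online learning. Let $g_t$ be a (sub)gradient of the loss $\ell_t$, and for a path $u=(u_t)$ in $\R^d$ write
\[
S_t(u)=\sum_{s=1}^t g_s(u_s).
\]
Iterates $\theta$ satisfy GEQ if $S_t(\theta)/t\to0$. For squared loss this says that predictions are unbiased along the sequence, and for quantile loss that they have the right coverage. Gradient descent with a constant step size keeps $S_t$ bounded in both examples, but its iterates are jagged.

\citet{rzt} proposed to measure this jaggedness through second differences. They showed that momentum gives a better pair of upper bounds on GEQ error and roughness than gradient descent does. They also asked whether heavy ball is the best method for this tradeoff, and how to treat general non-Lipschitz losses.

A forecaster faces one data sequence, and worst-case bounds can say little about it. Suppose that $\ell_t(\theta)=\frac12(y_t-\theta)^2$ with $y=0,1,0,1,\ldots$. The path that moves to $1/2$ and stays there has bounded gradient sums and bounded total roughness. Every tuning of heavy ball with bounded gradient sums has total roughness of order $T$ (Proposition~\ref{prop:linear}).

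We therefore take the best path in hindsight as the benchmark. Call $u$ \emph{$E$-balanced} if $\norm{S_t(u)}\le E$ for all $t\le T$, and define
\[
\OPT_j(E)=\inf\Bigl\{\sum_{t=1}^T\norm{\Delta^ju_t}: u\text{ is $E$-balanced}\Bigr\}.
\]
Here $\norm{\cdot}$ is the Euclidean norm, $\Delta u_t=u_t-u_{t-1}$, and all paths start from rest: $u_t=0$ for $t\le0$. For $j=2$ the sum is the penalty of \citet{rzt}, apart from normalization and two initial terms. The curve $E\mapsto\OPT_j(E)$ is the Pareto frontier of the realized losses, which no method can improve on, even with knowledge of the future.

We show that one online method follows this frontier on every sequence. There are two difficulties. An offline path can begin to turn before a change arrives. It can also ignore any fluctuation that fits within its tolerance, so a competitive learner must ignore these too. The learner thus reacts late, and it must remove the resulting bias without moving much more than a path that never incurred that bias.

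\paragraph{Contributions summary.}
\begin{itemize}
\item We define a restarted momentum method that uses one gradient per step (Section~\ref{sec:method}). Its gradient sums are $O(E)$, with an exponential tail over time, on a class that includes smooth strongly convex losses and least squares with features (Theorem~\ref{thm:geq}).
\item Our main result is that its roughness is at most a constant times that of every $E$-balanced path, for all orders $j\le k$ and all convex penalties at once (Theorem~\ref{thm:smooth}).
\item We extend this to logistic loss, and to quantile loss under a density condition. Without a condition on the data, the quantile result is false (Section~\ref{sec:saturate}).
\item We determine, up to constants, the optimal tradeoff between competitive ratio and uniform GEQ error over all online algorithms, and we show that existing momentum methods do not attain it (Section~\ref{sec:frontier}).
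\end{itemize}

\paragraph{Related work.}
GEQ grew out of online conformal prediction \citep{gc,act} and is equivalent to Blackwell approachability \citep{lhjt}. The closest work to ours is \citet{rzt}, whose bounds involve no comparator path.

For scalar squared loss, a path is balanced when its cumulative sum stays in a tube around that of the data. The offline problem with $j=1$ is then, up to boundary conditions, the taut string problem \citep{dk01}, which \citet{dk09} extend to other losses. \citet{ls} study causal pursuit inside a tube around Brownian motion, and \citet{bms} give competitive bounds on the number of rate changes in bandwidth allocation. Offline near-minimizers of higher-order penalties can be built by gluing local polynomial fits on intervals of adaptive length \citep{kk}. Our construction can be read as a causal counterpart. Allowing the learner a larger tolerance than its comparator is resource augmentation, as in \citet{st}.

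Smoothed online optimization gives competitive ratios for the sum of a loss and a movement cost \citep{glsw,zhjl}, also under a long-term demand constraint \citep{lech}. \citet{shi} allow squared higher-order differences, with a ratio that grows with the weight on movement. A bound on such a sum does not compare movement with movement, and it does not control gradient sums. \citet{bw} restart a polynomial forecaster and charge the restarts to the higher-order variation of a trend, an idea that we also use. They bound squared error, and their forecasts may jump. We know of no earlier competitive guarantee for second or higher differences under a constraint on gradient sums.

\section{Restarted momentum methods}
\label{sec:method}

Fix an order $k\ge1$, and let $\cP$ be the set of $\R^d$-valued polynomials of degree less than $k$. For $1\le j\le k$, let $\Pi^j_su$ be the polynomial of degree less than $j$ that agrees with $u$ at times $s-j+1,\ldots,s$. Intervals of time are sets of consecutive integers, and $S_t$ means $S_t(\theta)$.

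Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Let
\[
K(z)=\sum_{i=1}^k\binom ki\frac{z^{i-1}}{(i-1)!}.
\]
This is the sum of the first $k$ Laguerre polynomials, evaluated at $-z$. These are orthonormal for the exponential weight and equal $1$ at the origin, so
\begin{equation}
\label{eq:reproduce}
\int_{-\infty}^0K(z)Q(z)e^z\,dz=Q(0)\quad\text{for all }Q\in\cP.
\end{equation}

\paragraph{The method.}
The inputs are a tolerance $E>0$, a curvature parameter $\mu>0$, a small constant $\alpha\in(0,1)$, a large integer $N$, and a restart factor $\Lambda\ge N^2$. The default is $\Lambda=N^2$. Set $R=N^7E$.

Time is divided into \emph{phases}, each of which succeeds or fails. The initial phase plays $\theta_t=0$ and fails at the first time that $\norm{S_t}>R$. If a phase ends at time $s$, the next one runs as follows.
\begin{enumerate}
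\item Choose a \emph{block length} $n$. If the last phase succeeded, double its block length. If it failed after $w$ steps, set $n=\max\{N,\lfloor w/\Lambda\rfloor\}$.
\item Let $r$ be the projection of $S_s$ onto the ball of radius $R/2$ about the origin. Set $P_0=P_1=\Pi^k_s\theta$ and $s_i=s+in$.
\item For $i=1,\ldots,N$, on the block $s_{i-1}<t\le s_i$, play
\begin{equation}
\label{eq:play}
\theta_t=P_{i-1}(t)+\chi\Bigl(\frac{t-s_{i-1}}n\Bigr)\bigl(P_i(t)-P_{i-1}(t)\bigr).
\end{equation}
If $\norm{S_t-S_s}>R$ at any time, the phase ends at once and fails. Otherwise, at the end of the block, set
\begin{equation}
\label{eq:update}
v_i=\frac{S_{s_i}-S_{s_{i-1}}+r/N}{n},\qquad
P_{i+1}(t)=P_i(t)-\frac\alpha\mu K\Bigl(\frac{\alpha(t-s_i)}n\Bigr)v_i.
\end{equation}
\item After block $N$, the phase succeeds if $\norm{S_{s_N}-S_s+r}\le R/4$, and fails otherwise.
\end{enumerate}
Each phase thus tries to cancel a portion $r$ of the accumulated gradient. Success slows the method down, and failure restarts it on a faster time scale. The method stores $O(k)$ vectors and does not use $T$.

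\paragraph{Comparison to heavy ball.}
For $k=2$, each $P_i$ is a line whose slope acts as momentum. Update \eqref{eq:update} moves the level by $-2\alpha v_i/\mu$ and the slope by $-\alpha^2v_i/(\mu n)$. The slope is not damped, so the method can follow a linear trend at no cost in second differences. The gains in \eqref{eq:update} are those of discounted least squares \citep{brown}. Unlike the restarts used in batch optimization \citep{oc}, ours keep the velocity and reset the time scale.

\section{Convergence to gradient equilibrium}
\label{sec:geq}

\subsection{Preliminaries}

We need smoothness and curvature only on average, and only up to an additive error.

\begin{assumption}
\label{ass:main}
There are $0<\mu\le L$ and $q\ge1$ such that, for every interval $J\subseteq[1,T]$ and every $P\in\cP$:
\begin{enumerate}
\item[(i)] $\norm{g_t(0)}\le E$ for all $t\in J$;
\item[(ii)] $\sum_{t\in J}\norm{g_t(u_t)-g_t(P(t))}\le L|J|\max_{t\in J}\norm{u_t-P(t)}+E$ for every path $u$;
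\item[(iii)] if $|J|\ge q$, then $\sum_{t\in J}\ip{g_t(P(t)+\xi)-g_t(P(t))}{\xi}\ge\mu|J|\norm\xi^2-E\norm\xi$ for every $\xi\in\R^d$.
\end{enumerate}
\end{assumption}

Parts (ii) and (iii) hold with $q=1$ for any sequence of $L$-smooth, $\mu$-strongly convex losses. This covers squared loss, where (i) reads $|y_t|\le E$. It also covers the switching asymmetric quadratics on which \citet{rzt} observe heavy ball diverge. Multigroup debiasing uses the loss $\frac12(y_t-x_t^\top\theta)^2$. There it suffices that $\norm{y_tx_t}\le E$, that $\norm{x_t}^2\le L$, and that $\sum_{t\in J}x_tx_t^\top\succeq\mu|J|I_d$ whenever $|J|\ge q$.

In this section and Section~\ref{sec:main-smooth}, Assumption~\ref{ass:main} is in force and all times are at most $T$. \emph{Constants} depend only on $k$, $q$, and $L/\mu$. We take $\alpha$ to be a sufficiently small constant, and then $N$ to be a sufficiently large one. All proofs are in the appendices.

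Define the \emph{discrepancy} of a path on an interval $I$ by
\[
D_I(u)=\max_{\text{intervals }J\subseteq I}\Bigl\lVert\sum_{t\in J}g_t(u_t)\Bigr\rVert.
\]
Our first lemma says that a smooth path with small discrepancy is close to every polynomial with small discrepancy, and stays close for some time afterward.

\begin{lemma}
\label{lem:close}
There are constants $m_0,C$ with the following property. Let $I=(s,s+m]$ with $m\ge m_0$, let $s+m\le t\le s+2m$, and let $A\ge E$. Suppose that a path $\theta$ and a polynomial $P\in\cP$ satisfy $D_I(\theta)\le A$, $D_I(P)\le A$, and $\norm{\Delta^k\theta_{t'}}\le A/m^{k+1}$ for $s<t'\le t$. Then
\[
\norm{\Delta^j(\theta-P)_t}\le CA/m^{j+1}\quad\text{for }0\le j\le k.
\]
\end{lemma}

Next we analyze one phase. Measure the distance from the iterates to $P$, at time $t$ and scale $n$, by
\[
X_t(n)=\max_{0\le j<k}n^{j+1}\norm{\Delta^j(\theta-P)_t}.
\]

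\begin{lemma}
\label{lem:phase}
There is a constant $C_1$, independent of $N$, with the following property. Consider a noninitial phase $I=(s,s+w]$ with block length $n$, and let $P\in\cP$ satisfy $D_I(P)\le R/N$.
\begin{enumerate}
\item[(a)] If $X_s(n)\le R/C_1$, then the phase succeeds.
\item[(b)] If the phase succeeds, then $X_{s+w}(2n)\le C_1R/N$.
\end{enumerate}
\end{lemma}

These lemmas show that the method cannot cause its own failures. Each failure certifies that the \emph{losses} admit no good polynomial path on a nearby interval of comparable length.

\begin{proposition}
\label{prop:fail}
Restarted momentum has the following properties.
\begin{enumerate}
\item[(a)] $\norm{g_t(\theta_t)}\le R$ for all $t$.
\item[(b)] Every failed phase has length at least $N^3$.
\item[(c)] If a noninitial phase fails after $w$ steps, then there is an interval $I$, contained in the union of that phase and its predecessor, such that $w\le|I|\le3N^2w$ and $D_I(P)>R/N$ for every $P\in\cP$.
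\end{enumerate}
\end{proposition}

\subsection{Main convergence result}

A failure can increase $\norm{S_t}$, but it shrinks the block length sharply. The successes needed to restore the block length then cancel more than the failure added. This gives the following bounds, in which $R$ is a constant multiple of $E$.

\begin{theorem}
\label{thm:geq}
Under Assumption~\ref{ass:main}, restarted momentum satisfies
\[
\frac1T\sum_{t=1}^T2^{\norm{S_t}/(3R)}\le2
\qquad\text{and}\qquad
\max_{t\le T}\norm{S_t}\le\Bigl(8+\frac{4\log T}{\log\Lambda}\Bigr)R.
\]
\end{theorem}

By Markov's inequality, the GEQ error $\norm{S_t}/t$ is at most $3\lambda R/t$ at all but a fraction $2^{1-\lambda}$ of the times $t\le T$.

\section{Smoothness}
\label{sec:smooth}

\subsection{Smoothness of restarted momentum paths}
\label{sec:main-smooth}

We now state our main result.

\begin{theorem}
\label{thm:smooth}
Under Assumption~\ref{ass:main}, restarted momentum satisfies
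\begin{equation}
\label{eq:main}
\sum_{t=1}^T\psi\bigl(\norm{\Delta^j\theta_t}\bigr)\le\sum_{t=1}^T\psi\bigl(\rho\norm{\Delta^ju_t}\bigr)
\end{equation}
for every $E$-balanced path $u$, every $1\le j\le k$, and every convex $\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Here $\rho=C\Lambda^{k+1}$ for a constant $C$. With the default $\Lambda$, the ratio $\rho$ depends only on $k$, $q$, and $L/\mu$.
\end{theorem}

Taking $\psi(x)=x$ gives $\sum_t\norm{\Delta^j\theta_t}\le\rho\,\OPT_j(E)$. Taking powers gives the same ratio for every $\ell_p$ norm, $1\le p\le\infty$. A single run is therefore competitive for path length, for quadratic movement costs, for total second differences, and for the largest acceleration, although each may have a different optimal comparator. For example, consider squared loss with $y_t=f_t+\varepsilon_t$, where the partial sums of $\varepsilon_t$ are bounded by $E$. Then $f$ is balanced, and the iterates inherit whatever smoothness $f$ has, up to order $k$.

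\begin{remark}
The iterates also track every balanced path in loss. For convex losses, summation by parts gives
\[
\sum_{t=1}^T\bigl(\ell_t(\theta_t)-\ell_t(u_t)\bigr)\le\sum_{t=1}^T\ip{S_T-S_{t-1}}{\Delta(\theta-u)_t}.
\]
By Theorems~\ref{thm:geq} and~\ref{thm:smooth} with the default $\Lambda$, the right side is $O(E\log T\sum_t\norm{\Delta u_t})$.
\end{remark}

\subsection{Quantile and logistic losses}
\label{sec:saturate}

These losses have bounded gradients, so they have uniform curvature only on a bounded range. We scale that range to $[-1,1]$ and write $\clip$ for the projection onto it.

\begin{theorem}
\label{thm:saturate}
Let $d=1$, $E\ge1$, and $T\ge2$. Suppose that each $g_t$ is nondecreasing with $|g_t|\le1$, and that the functions $\tilde g_t(\theta)=g_t(\theta)+\theta-\clip(\theta)$ satisfy Assumption~\ref{ass:main}. Suppose also that, for some $\gamma\in(0,1)$,
\begin{equation}
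\label{eq:margin}
\zeta\sum_{t\in J}g_t\bigl(\zeta(1-\gamma)\bigr)\ge\gamma|J|-E\quad\text{for all intervals $J\subseteq[1,T]$ and }\zeta=\pm1.
\end{equation}
There is an online algorithm, using $T$ and at most two gradients per step, that has $\max_{t\le T}|S_t|\le CE\log T$ and satisfies \eqref{eq:main} for all $j$ and $\psi$ as above and all $E$-balanced $u$ with values in $[-1,1]$. Here $C$ and $\rho$ depend only on $k,q,L/\mu$, and $\gamma$.
\end{theorem}

\begin{corollary}
\label{cor:examples}
The conclusion of Theorem~\ref{thm:saturate} holds in the following cases.
\begin{enumerate}
\item[(a)] Generalized logistic loss: $g_t(\theta)=a+(b-a)e^\theta/(1+e^\theta)-y_t$, with arbitrary $y_t\in[a+\varepsilon,b-\varepsilon]$, $\varepsilon>0$, and $E\ge b-a$. Comparators may range over $[-h,h]$ for any sufficiently large $h$. Constants depend on $k,a,b,\varepsilon,h$.
\item[(b)] Quantile loss: $g_t(\theta)=\mathbb I\{y_t\le\theta\}-\tau$ with $\tau\in(0,1)$, where each $y_t\in[-1,1]$ has, given the past, a density between $\mu_0>0$ and $L_0$ on $[-1,1]$. The conclusion holds with probability at least $1-\delta$, provided $E\ge C\log(T/\delta)$. Constants depend on $k,\tau,\mu_0,L_0$.
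\end{enumerate}
\end{corollary}

In (b), an adversary may choose each density adaptively, and the comparator may depend on all of the realized data. Some condition on the data is needed.

\begin{proposition}
\label{prop:quantile}
Consider quantile loss with $\tau=1/2$, let $T$ be a multiple of $4$, and let $\rho\ge1$. If a deterministic online algorithm has $\sum_t|\Delta^2\theta_t|\le\rho\,\OPT_2(1)$ for all $y\in[-1,1]^T$, then $\max_t|S_t|\ge T/(32\rho)-1$ for some such $y$.
\end{proposition}

\subsection{Distance from the offline Pareto frontier}
\label{sec:frontier}

The logarithm in Theorem~\ref{thm:geq} is necessary for every order of smoothness.

\begin{theorem}
\label{thm:lower}
Fix $j\ge1$, $\rho\ge2$, $E$, and $T$. Consider any online algorithm for scalar squared loss, possibly randomized, such that $\mathbb E\sum_{t\le T}|\Delta^j\theta_t|\le\rho\,\OPT_j(E)$ for every $y\in\{0,E\}^T$. Then, for some such $y$ and some $t\le T$,
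\[
\mathbb E|S_t|\ge c_jE\Bigl(1+\frac{\log T}{\log\rho}\Bigr),
\]
where $c_j>0$ depends only on $j$.
\end{theorem}

Taking $\Lambda=(\rho/C)^{1/(k+1)}$ in Theorems~\ref{thm:geq} and~\ref{thm:smooth} matches this bound for every $\rho$ above a constant. In particular, a constant ratio costs a factor $\Theta(\log T)$ in uniform error, and a constant factor in uniform error costs a ratio polynomial in $T$.

Finally, consider the generalized momentum methods $\theta_{t+1}=\theta_t-\sum_{i\le t}\gamma_{ti}g_i(\theta_i)$ of \citet{rzt}, which include gradient descent, heavy ball, and Nesterov momentum.

\begin{proposition}
\label{prop:linear}
Consider scalar squared loss with $|y_t|\le1$ and $\theta_1=0$, and write $V=\sum_{t\le T}|\Delta^2\theta_t|$.
\begin{enumerate}
\item[(a)] Suppose that a generalized momentum method with preset coefficients guarantees $\max_t|S_t|\le A$ for an integer $A\ge1$. Then there is a sequence with $\OPT_2(1)=0$ on which $V\ge\lfloor T/(4A)\rfloor/(8A^2)$.
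\item[(b)] For $y=0,1,0,1,\ldots$, we have $\OPT_2(1)\le1$. On this sequence, heavy ball with any step size $\eta>0$ and momentum $\beta\in[0,1)$ satisfies $(1+\max_t|S_t|)^2(1+V)\ge cT$, for a universal $c>0$.
\end{enumerate}
\end{proposition}

At uniform error $O(\log T)$, these methods therefore have roughness $T/\mathrm{polylog}(T)$ or more on sequences where restarted momentum has roughness $O(1)$. Part (a) parallels the failure of linear smoothers to adapt to local smoothness \citep{dj}.

\section{Discussion}

For losses with curvature, knowledge of the future is worth only a constant factor in smoothness and in typical GEQ error. It is worth a logarithmic factor in uniform error. Attaining these bounds requires a time scale that responds to the data.

Our constants are large and have not been optimized, and we make no claim about the empirical performance of the method as stated. A practical variant is a natural next step. Other open problems are to extend Theorem~\ref{thm:saturate} to several dimensions, and to handle constraints such as the ordering of multiple quantiles.

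\appendix

\section{Proofs for Section~\ref{sec:geq}}

Dividing $g_t$, $E$, $\mu$, and $L$ by $L$ leaves the iterates unchanged, so in analyzing restarted momentum we take $L=1$. In this appendix, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $N$ or $\Lambda$. We assume that $N\ge\max\{2^{17},2k,q,2m_0\}$, and we enlarge $N$ finitely many times below. The labels (i)--(iii) refer to Assumption~\ref{ass:main}.

\subsection{Elementary bounds}

All differences of $u-\Pi_s^ju$ of order less than $j$ vanish at time $s$. Repeated summation gives
\begin{equation}
\label{eq:taylor}
\norm{\Delta^i(u-\Pi^j_su)_t}\le m^{j-i-1}\sum_{s<t'\le t}\norm{\Delta^ju_{t'}}\qquad(0\le i<j,\ s<t\le s+m).
\end{equation}
Next let $Q\in\cP$ and $I=(s,s+m]$ with $m\ge k$. Lagrange interpolation at $k$ points of $I$ spaced $\lfloor m/k\rfloor$ apart gives
\begin{equation}
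\label{eq:markov}
\norm{\Delta^iQ_t}\le Cm^{-i}\max_{t'\in I}\norm{Q(t')}\qquad(0\le i\le k,\ s<t\le s+2m).
\end{equation}
Finally, at every time in a phase with block length $n$,
\begin{equation}
\label{eq:top}
\norm{\Delta^k\theta_t}\le CR/n^{k+1}.
\end{equation}
To see this, note that since $n\ge2k$, formula \eqref{eq:play} for block $i$ also gives the correct iterates at the $k$ times before that block. In block $1$ the formula is a polynomial in $\cP$. In a later block, the phase has not yet failed, so $\norm{v_{i-1}}\le3R/n$. The second term of \eqref{eq:play} is then $v_{i-1}$ times a function whose $k$th derivative is at most $C/n^k$ on the relevant range. We assign block length $\infty$ to the initial phase, so that \eqref{eq:top} holds there too.

\subsection{Proof of Lemma~\ref{lem:close}}

The case $j=k$ is a hypothesis. Let $F=\Pi_s^k\theta$. By \eqref{eq:taylor}, $\norm{\Delta^j(\theta-F)_{t'}}\le CA/m^{j+1}$ for $j<k$ and $s<t'\le t$. Hence $D_I(F)\le CA$ by (ii).

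Put $Q=F-P$, let $t^*$ maximize $\norm{Q}$ over $I$, and let $\xi=Q(t^*)$. By \eqref{eq:markov} with $i=1$, there is an interval $J\subseteq I$ containing $t^*$, with $|J|\ge cm$, on which $\norm{Q-\xi}\le\mu\norm\xi/2$. Choose $m_0\ge k$ so that $cm_0\ge q$. Apply (iii) to $P$ and $\xi$, and apply (ii) to the polynomial $P+\xi$ and the path $F$. This gives
\[
CA\norm\xi\ge\sum_{t'\in J}\ip{g_{t'}(F(t'))-g_{t'}(P(t'))}{\xi}\ge\frac\mu2|J|\norm\xi^2-2E\norm\xi.
\]
So $\norm\xi\le CA/m$. Now \eqref{eq:markov} gives $\norm{\Delta^jQ_t}\le CA/m^{j+1}$, and $\theta-P=(\theta-F)+Q$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

For $Q\in\cP$, define
\[
\norm Q_t^2=\int_{-\infty}^0\norm{Q(t+nz/\alpha)}^2e^z\,dz.
\]
All norms on scalar polynomials of degree less than $k$ are equivalent. Applying this to the projections of $Q$ onto unit vectors gives
\begin{equation}
\label{eq:equiv}
(n/\alpha)^j\norm{Q^{(j)}(t+nz/\alpha)}\le C\norm Q_t\qquad(|z|\le1,\ 0\le j\le k).
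\end{equation}
Write $Q_i=P_i-P$, $b_i=\norm{Q_i}_{s_i}$, $v_0=0$, and $\omega=R/(Nn)$. Note that $E/n\le\omega$. Until we fix $\alpha$ below, constants do not depend on it.

\paragraph{The block gradient.}
Fix a block $i$ and let $\xi=Q_i(s_i)$, so that $\norm\xi\le Cb_i$. By \eqref{eq:play}, \eqref{eq:update}, and \eqref{eq:equiv}, every iterate in the block satisfies
\begin{equation}
\label{eq:block}
\norm{\theta_t-P(t)-\xi}\le C\alpha(b_i+\norm{v_{i-1}}).
\end{equation}
Suppose that the block is completed, and let $f_0$ be the average over it of $g_t(P(t)+\xi)-g_t(P(t))$. Set $f=\xi$ if $\norm\xi\le E/n$, and $f=f_0+(E/n)\xi/\norm\xi$ otherwise. In both cases, (ii) and (iii) give
\[
\ip f\xi\ge\mu\norm\xi^2,\qquad\norm f\le3\norm\xi,\qquad\norm{f-f_0}\le3E/n.
\]
With sums taken over the block,
\[
n(v_i-f_0)=\sum_t\bigl(g_t(\theta_t)-g_t(P(t)+\xi)\bigr)+\sum_tg_t(P(t))+r/N.
\]
Using (ii), \eqref{eq:block}, and $D_I(P)\le R/N$, we obtain
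\begin{equation}
\label{eq:vf}
\norm{v_i-f}\le C\alpha(b_i+\norm{v_{i-1}})+C\omega.
\end{equation}

\paragraph{Contraction.}
Let $\tilde Q(t)=Q_i(t)-(\alpha/\mu)K(\alpha(t-s_i)/n)f$. By \eqref{eq:reproduce} and $K(0)=k$,
\[
\norm{\tilde Q}_{s_i}^2=b_i^2-\frac{2\alpha}\mu\ip f\xi+\frac{k\alpha^2}{\mu^2}\norm f^2\le b_i^2-2\alpha\norm\xi^2+C\alpha^2b_i^2.
\]
For $0\le z\le\alpha$ we have $\norm{\tilde Q(s_i+nz/\alpha)-\xi}\le C\alpha b_i$. Therefore
\begin{align*}
\norm{\tilde Q}_{s_{i+1}}^2
&=e^{-\alpha}\Bigl(\norm{\tilde Q}_{s_i}^2+\int_0^\alpha\norm{\tilde Q(s_i+nz/\alpha)}^2e^z\,dz\Bigr)\\
&\le e^{-\alpha}\bigl(b_i^2-2\alpha\norm\xi^2+\alpha\norm\xi^2+C\alpha^2b_i^2\bigr)
\le e^{-\alpha}(1+C\alpha^2)b_i^2.
\end{align*}
Also $\norm{Q_{i+1}-\tilde Q}_{s_{i+1}}\le C\alpha\norm{v_i-f}$. Together with \eqref{eq:vf}, this gives
\begin{align*}
b_{i+1}&\le(1-\alpha/2+C\alpha^2)b_i+C\alpha^2\norm{v_{i-1}}+C\alpha\omega,\\
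\norm{v_i}&\le Cb_i+C\alpha\norm{v_{i-1}}+C\omega.
\end{align*}
Let $W_i=b_i+\alpha^{3/2}\norm{v_{i-1}}$. For a small enough constant $\alpha$, these inequalities imply $W_{i+1}\le(1-\alpha/4)W_i+C\alpha\omega$. Fix such an $\alpha$, and let constants depend on it from now on. Whenever the first $i-1$ blocks are completed,
\begin{equation}
\label{eq:contract}
W_i\le(1-\alpha/4)^{i-1}b_1+C\omega.
\end{equation}

\paragraph{Gradient sums.}
Since $K^{(k-1)}=1$, differentiating \eqref{eq:update} and summing over blocks gives
\[
(n/\alpha)^{k-1}\bigl(Q_{i+1}^{(k-1)}-Q_1^{(k-1)}\bigr)=-\frac\alpha\mu\sum_{l\le i}v_l.
\]
The derivatives on the left are constant in time, and $n\sum_{l\le i}v_l=S_{s_i}-S_s+ir/N$. By \eqref{eq:equiv} and \eqref{eq:contract}, after each completed block,
\begin{equation}
\label{eq:sum1}
\norm{S_{s_i}-S_s+ir/N}\le C(nb_1+R/N).
\end{equation}
Within any block, completed or not, \eqref{eq:block} and \eqref{eq:contract} give $\norm{\theta_t-P(t)}\le C(b_1+\omega)$. By (ii) and $D_I(P)\le R/N$, partial sums of gradients within that block are at most $C(nb_1+R/N)$. Hence, throughout the phase,
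\begin{equation}
\label{eq:sum2}
\norm{S_t-S_s}\le R/2+C(nb_1+R/N).
\end{equation}

\paragraph{Conclusion.}
Suppose that $Q\in\cP$ agrees with $\theta-P$ at the $k$ times ending at $t$. Then
\[
cX_t(n)\le n\norm Q_t\le CX_t(n).
\]
The first inequality follows from \eqref{eq:equiv}, and the second from Newton's formula $Q(t+a)=\sum_{j<k}\binom{a+j-1}{j}\Delta^jQ_t$. This applies to $Q_1$ at $t=s$, and to $Q_i$ at $t=s_i$ when block $i$ is completed.

For (a), we have $nb_1\le Cn\norm{Q_1}_s\le CX_s(n)$. If $C_1$ and $N$ are large, then \eqref{eq:sum2} excludes failure in step 3 of the method, and \eqref{eq:sum1} with $i=N$ excludes failure in step 4.

For (b), success implies that $\theta$ has discrepancy at most $2R$ on the first block. Lemma~\ref{lem:close} on that block gives $X_{s_1}(n)\le CR$, so $nb_1\le CR$. Since $(1-\alpha/4)^{N-1}\le C/N$, \eqref{eq:contract} gives $nb_N\le CR/N$. Thus $X_{s_N}(2n)\le2^kX_{s_N}(n)\le CR/N$. \qed

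\subsection{Proof of Proposition~\ref{prop:fail}}

We use induction over phases. In the initial phase, (a) and (b) follow from (i) and $R=N^7E$. Consider a later phase, starting after time $s$, with block length $n$. Let its predecessor have length $w'$ and block length $n'$. If the predecessor succeeded, then $n'=n/2$ and $w'=Nn/2$. If it failed, then (b) and $w'\le Nn'$ give
\begin{equation}
\label{eq:drop}
n\le w'/N^2\qquad\text{and}\qquad n'\ge Nn.
\end{equation}
In both cases $\min\{n',w'\}\ge\max\{N,n/2\}$.

As long as (a) holds, $S_t$ stays within $2R$ of its value at the start of the current phase. So $D_J(\theta)\le8R$ for any interval $J$ that meets at most two phases. In view of \eqref{eq:top}, we may apply Lemma~\ref{lem:close} to such an interval with $A=CR+D_J(P)$, provided that all block lengths involved are at least $|J|$.

To prove (a) at a time $t$ in the phase, assume it at all earlier times. Apply Lemma~\ref{lem:close} to the $N$ times before $t$ with $P=0$, whose discrepancy there is at most $NE\le R$. We get $\norm{\theta_t}\le CR/N$. By (i) and (ii), $\norm{g_t(\theta_t)}\le CR/N+2E\le R$.

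To prove (c), suppose that the phase fails after $w$ steps. Take $I=(s-m,s+w]$, where
\[
m=\begin{cases}
Nw&\text{if }w\le n/(2N),\\
Nn/2&\text{if $w>n/(2N)$ and the predecessor succeeded},\\
Nn&\text{if $w>n/(2N)$ and the predecessor failed}.
\end{cases}
\]
In each case $m\le w'$ and $w\le|I|\le3N^2w$. Suppose, for a contradiction, that $D_I(P)\le R/N$ for some $P\in\cP$.

In the first case $m\le n/2$, so Lemma~\ref{lem:close} applies to $(s-m,s]$. It gives $\norm{\theta_t-P(t)}\le CR/(Nw)$ for $s<t\le s+w$. By (ii),
\[
\norm{S_{s+w}-S_s}\le CR/N+E+R/N\le R.
\]
But $w<Nn$, so the phase failed in step 3, a contradiction.

In the second case, Lemma~\ref{lem:phase}(b), applied to the predecessor, gives $X_s(n)\le CR/N$. In the third case, \eqref{eq:drop} lets us apply Lemma~\ref{lem:close} to $(s-Nn,s]$, which gives the same bound. For large $N$, Lemma~\ref{lem:phase}(a) then says that the phase succeeds, again a contradiction.

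Finally, (c) with $P=0$ gives $R/N<|I|E\le3N^2wE$. Hence $w>N^4/3\ge N^3$, which is (b). \qed

\subsection{Proof of Theorem~\ref{thm:geq}}

Number the phases that begin by time $T$ as $0,1,2,\ldots$. Let phase $i$ have length $w_i$ and block length $n_i$, and let $\sigma_iR$ be the norm of the gradient sum at its start. By Proposition~\ref{prop:fail}(a), $\norm{S_t}\le(\sigma_i+2)R$ during phase $i$. By the definition of $r$ and by \eqref{eq:drop},
\begin{align*}
\text{after a success:}&\quad n_{i+1}=2n_i,&&\sigma_{i+1}\le\max\{\sigma_i-1/4,\,1/4\};\\
\text{after a failure:}&\quad n_{i+1}\le n_i/N,&&\sigma_{i+1}\le\sigma_i+2.
\end{align*}

Let $\Phi_i=n_i2^{8\sigma_i}$ for $i\ge1$. A success has $w_i=Nn_i$, and $N\ge2^{17}$, so in both cases $\Phi_{i+1}\le\Phi_i/2+8w_i/N$. Also $\Phi_1\le2^{16}w_0/N^2\le w_0/N$. Summing gives $\sum_i\Phi_i\le16T/N$. Phase $i\ge1$ has at most $Nn_i$ steps, so
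\[
\sum_{t=1}^T2^{8\norm{S_t}/R}\le2^{16}T+2^{16}N\sum_i\Phi_i\le2^{21}T.
\]
Jensen's inequality for $x\mapsto x^{1/24}$ proves the first claim.

For the second claim, let $\Psi_i=\sigma_i+4\log_\Lambda n_i$. Note that $n_i\le w_{i-1}\le T$ and $\Lambda\ge2^{34}$. A phase with $\sigma_i>2$ affects $\Psi$ in one of three ways.
\begin{itemize}
\item A success lowers $\Psi$ by at least $1/4-4/34>1/8$.
\item A failure with $n_{i+1}>N$ has $n_{i+1}\le Nn_i/\Lambda\le n_i/\sqrt\Lambda$, so it does not raise $\Psi$.
\item A failure with $n_{i+1}=N$ raises $\Psi$ by at most $2$. By Proposition~\ref{prop:fail}(b), the next failed phase has block length at least $N^2$, so at least $17$ successes come first.
\end{itemize}
Along a maximal run of phases with $\sigma_i>2$, therefore, $\Psi$ never exceeds its first value by more than $2$. That first value is at most $4+4\log_\Lambda T$. Thus $\sigma_i\le6+4\log_\Lambda T$ for all $i$, and the claim follows. \qed

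\section{Proofs for Section~\ref{sec:smooth}}

Constants may now depend on $N$. We use repeatedly that $\psi$ is nondecreasing and that $\lambda\psi(x)\le\psi(\lambda x)$ for $\lambda\ge1$. In particular, constant factors outside $\psi$ can be moved inside it.

\subsection{Proof of Theorem~\ref{thm:smooth}}

Again take $L=1$. Let $a_t=\norm{\Delta^ju_t}$, and let $\bar a_I$ be its average over an interval $I$. Since $u$ is balanced, $D_I(u)\le2E$. For $I=(s,s+m]$, \eqref{eq:taylor} and Assumption~\ref{ass:main}(ii) give
\begin{equation}
\label{eq:fit}
D_I(\Pi^j_su)\le3E+m^{j+1}\bar a_I.
\end{equation}

The initial phase contributes nothing to the left side of \eqref{eq:main}. Let $t$ lie in a later phase, with block length $n(t)$. Put $m=\lfloor n(t)/2\rfloor$ and $I_t=(t-m,t]$. As in the proof of Proposition~\ref{prop:fail}, this interval lies within the phase and its predecessor, and both have block length at least $m$. Apply Lemma~\ref{lem:close} with $P=\Pi^j_{t-m}u$ and $A=CR+m^{j+1}\bar a_{I_t}$. Since $\Delta^jP=0$, we get $\norm{\Delta^j\theta_t}\le C(\bar a_{I_t}+R/n(t)^{j+1})$. Hence
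\begin{equation}
\label{eq:split}
\psi(\norm{\Delta^j\theta_t})\le\psi(C\bar a_{I_t})+\psi\bigl(CR/n(t)^{j+1}\bigr).
\end{equation}

By Jensen's inequality, the first term is at most the average of $\psi(Ca_{t'})$ over $t'\in I_t$. A given $t'$ receives total weight at most $1$ from the times $t$ in its own phase, at most $1$ from those in the next phase, and none from the others. So the first terms sum to at most $2\sum_t\psi(Ca_t)$.

For the second terms, assign each noninitial phase to the most recent failed phase before it. Consider a failed phase of length $w$. The phases assigned to it have block lengths $n,2n,4n,\ldots$, where $w/(2\Lambda)\le n\le w/N^2$. Since $j\ge1$, their contribution is at most
\begin{equation}
\label{eq:group}
\sum_{i\ge0}N2^in\,\psi\Bigl(\frac{CR}{(2^in)^{j+1}}\Bigr)
\le2Nn\,\psi\Bigl(\frac{CR}{n^{j+1}}\Bigr)
\le w\,\psi\Bigl(\frac{C\Lambda^{j+1}R}{w^{j+1}}\Bigr).
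\end{equation}
If the failed phase is noninitial, let $I$ be the interval from Proposition~\ref{prop:fail}(c). If it is the initial phase, let $I=(0,w]$, and note that $\Pi_0^ju=0$ and $D_I(0)>R$. In either case, \eqref{eq:fit} gives
\[
R/N<3E+(3N^2w)^{j+1}\bar a_I.
\]
Since $3E\le R/(2N)$, we have $R/w^{j+1}\le C\bar a_I$. By $w\le|I|$ and Jensen's inequality, \eqref{eq:group} is at most $\sum_{t\in I}\psi(C\Lambda^{j+1}a_t)$. Each time belongs to at most two of these intervals $I$. Summing \eqref{eq:split} over $t$ now proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:saturate}}

Run restarted momentum on $\tilde g_t$ with the default $\Lambda$. Call its iterates $\tilde\theta_t$ and its gradient sums $\tilde S_t$. By Theorem~\ref{thm:geq}, $|\tilde S_t|\le B$ for some $B=CE\log T\ge E$. A balanced path with values in $[-1,1]$ is also balanced for $\tilde g$, so $\tilde\theta$ satisfies \eqref{eq:main}. It suffices to construct $\theta$ online with $|S_t|\le CB$ and
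\begin{equation}
\label{eq:goal}
\sum_t\psi(|\Delta^j\theta_t|)\le\sum_t\psi(C|\Delta^j\tilde\theta_t|).
\end{equation}

Divide time into \emph{segments} of length $M=\lceil C_2B\rceil$, for a large constant $C_2$, and a final remainder of fewer than $M$ steps. Fix a smooth $\varphi\colon\R\to[0,1]$ that is supported in $[\gamma/16,1-\gamma/16]$ and equals $1$ on $[\gamma/8,1-\gamma/8]$. Call a segment $(s,s+M]$ \emph{corrected} if $|S_s|>3M$. On a corrected segment, play
\[
\theta_t=\tilde\theta_t-\varphi\Bigl(\frac{t-s}M\Bigr)\bigl(\tilde\theta_t+\sign S_s\bigr).
\]
At all other times, play $\theta_t=\tilde\theta_t$. Call a segment an \emph{exit} if $|\tilde\theta_t|>1$ somewhere in it.

\paragraph{Gradient sums.}
On a corrected segment, $\theta_t=-\sign S_s$ for at least $(1-\gamma/4)M-1$ consecutive steps. By \eqref{eq:margin}, monotonicity, and $|g_t|\le1$, the segment moves $S$ toward zero by at least $\gamma M/2-E-2\ge\gamma M/3$ and by at most $M$. Hence $|S_t|\le4M$ at the ends of segments, and $|S_t|\le5M$ always.

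\paragraph{Number of corrections.}
Let $Z=S-\tilde S$, so that $Z_0=0$. At the start of a corrected segment, $Z$ has the sign of $S$ and $|Z|\ge3M-B$. The segment therefore lowers $|Z|$ by at least $\gamma M/3-2B\ge\gamma M/4$. An uncorrected segment leaves $Z$ unchanged unless it is an exit, in which case it changes $Z$ by at most $M+2B\le2M$. So the number of corrected segments is at most $8/\gamma$ times the number of exits.

\paragraph{Exits are rough.}
For a segment $I=(s,s+M]$, let
\[
P=\Pi_s^j\tilde\theta,\qquad p=\max_I|P|,\qquad\varepsilon_I=M^{j-1}\sum_{t\in I}|\Delta^j\tilde\theta_t|.
\]
By \eqref{eq:taylor}, $|\tilde\theta-P|\le\varepsilon_I$ on $I$. By \eqref{eq:markov}, there is a subinterval $J$ with $|J|\ge c\gamma M$ on which $P$ has constant sign and $|P|\ge(1-\gamma/4)p$. If $(1-\gamma/4)p-\varepsilon_I\ge1-\gamma$, then \eqref{eq:margin} gives $|\sum_{t\in J}\tilde g_t(\tilde\theta_t)|\ge c\gamma^2M-E>2B$, which is impossible. It follows that
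\[
p\le1-3\gamma/4+2\varepsilon_I\qquad\text{and}\qquad\max_I|\tilde\theta|\le1-3\gamma/4+3\varepsilon_I.
\]
In particular, every exit has $\varepsilon_I\ge\gamma/4$.

\paragraph{Cost of corrections.}
On a corrected segment $I$, the bound on $p$, together with \eqref{eq:taylor} and \eqref{eq:markov}, gives $|\Delta^i\tilde\theta_t|\le C(1+\varepsilon_I)M^{-i}$ for $0\le i<j$. The discrete Leibniz rule then yields
\[
|\Delta^j\theta_t|\le2|\Delta^j\tilde\theta_t|+C\varepsilon_IM^{-j}+CM^{-j}.
\]
The correction vanishes on the first and last $k$ steps of $I$, so it affects no differences outside $I$. The quantity $\varepsilon_IM^{-j}$ is the average of $|\Delta^j\tilde\theta_t|$ over $I$. By Jensen's inequality, the first two terms therefore contribute at most the right side of \eqref{eq:goal}. The third contributes $M\psi(CM^{-j})$ per corrected segment. On any exit $I'$, Jensen's inequality and $\varepsilon_{I'}\ge\gamma/4$ give
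\[
M\psi(CM^{-j})\le\sum_{t\in I'}\psi\bigl(4C|\Delta^j\tilde\theta_t|/\gamma\bigr).
\]
The bound on the number of corrections completes the proof of \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

For (a), take $h$ with $(b-a)/(1+e^{h/2})\le\varepsilon/2$, and consider $\theta\mapsto g_t(h\theta)/(b-a)$. This function is nondecreasing, Lipschitz, and bounded by $1$, and its slope on $[-1,1]$ is bounded away from zero. Adding $\theta-\clip(\theta)$ makes it strongly monotone on $\R$. Condition \eqref{eq:margin} holds with $\gamma=\varepsilon/(2(b-a))$. So Theorem~\ref{thm:saturate} applies with tolerance $E/(b-a)$.

For (b), consider sets $A\subseteq\{1,\ldots,T\}\times(-1,1]$. Let $|A|$ be the total length of the sections of $A$, and let $\nu(A)$ count the times with $(t,y_t)\in A$. For fixed $A$, successive conditioning gives
\[
\mathbb Ee^{\nu(A)}\le e^{2L_0|A|}\qquad\text{and}\qquad\mathbb Ee^{-\nu(A)}\le e^{-\mu_0|A|/2}.
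\]
Thus $\mu_0|A|/2-x\le\nu(A)\le2L_0|A|+x$ with probability at least $1-2e^{-x}$. We need this uniformly over the bands
\[
A=\{(t,y):t\in J,\ \clip P(t)<y\le\clip(P(t)+\xi)\},
\]
where $J$ is an interval, $P\in\cP$, and $\xi\ge0$.

Round $\clip P(t)$ down to the grid of mesh $2/T$ on $[-1,1]$. The rounded sequence is determined by $T(T+1)$ affine inequalities in the $k$ coefficients of $P$. By Sauer's lemma, it has at most $(T^2+T+1)^k$ possible values, and the same holds for $P+\xi$. So every band lies between two sets from a fixed family of size at most $2T^2(T^2+T+1)^{2k}$, each with total length within $4$ of $|A|$. A union bound shows that, with probability at least $1-\delta$, every band satisfies
\[
\mu_0|A|/2-E\le\nu(A)\le2L_0|A|+E.
\]

Almost surely, $\sum_{t\in J}(\tilde g_t(P(t)+\xi)-\tilde g_t(P(t)))=\nu(A)+|J|\xi-|A|$ for every band. Since $\mu_0\le1/2\le L_0$ and $|A|\le|J|\xi$, this sum lies between $\mu_0|J|\xi/2-E$ and $2L_0|J|\xi+E$. The lower bound gives Assumption~\ref{ass:main}(iii) with $\mu=\mu_0/2$ and $q=1$, where negative shifts are handled by shifting $P$. For part (ii), put $x=\max_J|u-P|$ and apply the upper bound to the band between $P-x$ and $P+x$. By monotonicity, (ii) holds with $L=4L_0$. Part (i) holds because $E\ge1$. Finally, the upper bound for the bands $J\times(1-\gamma,1]$ and $J\times(-1,-1+\gamma]$ gives \eqref{eq:margin} with $\gamma=\min\{\tau,1-\tau\}/(1+2L_0)$. \qed

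\subsection{Proof of Proposition~\ref{prop:quantile}}

Let $y_t$ alternate between $-1$ and $1$ up to time $T/2$. Choose $\zeta=\pm1$ with $\zeta\theta_{T/2}\le0$, and afterward let $y_t$ alternate between $\zeta/4$ and $3\zeta/4$. Consider the path that moves linearly from $0$ to $\zeta/2$ during the first half and then stays constant. Its gradients cancel in consecutive pairs, so $\OPT_2(1)\le2/T$.

The algorithm starts from rest, so $|\Delta\theta_t|\le2\rho/T$ at all times. Hence $\zeta\theta_t<1/4$ for at least the first $T/(8\rho)-1$ steps after time $T/2$. Each of these steps has gradient $-\zeta/2$, and therefore $2\max_t|S_t|\ge(T/(8\rho)-1)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Replacing each $\theta_t$ by its expectation, a function of $y_1,\ldots,y_{t-1}$, increases neither the roughness nor $\mathbb E|S_t|$. So we may assume that the algorithm is deterministic.

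Let $b=\lceil16j\rho\rceil$, and let $m$ be the largest integer with $b^{m-1}\le T$. Set $t_1=1$ and $t_{i+1}=t_i+w_i$, where $w_i=b^{m-1-i}$ for $1\le i<m$. Then $t_m\le T$ and $t_m-t_i\le2w_i$. Let $y^{(i)}$ equal $E$ at times $t_1,\ldots,t_i$ and zero elsewhere.

We construct a balanced path for $y^{(i)}$. For each $l<i$, spread mass $E$ over $[t_l,t_{l+1})$ according to the convolution of $j$ uniform distributions on $\lceil w_l/j\rceil$ consecutive points. Ignore the impulse at $t_i$. The gradient sums of this path lie in $[-E,0]$, and the $j$th differences of the $l$th bump have total magnitude at most $E(2j/w_l)^j$. Thus $\OPT_j(E)=0$ for $y^{(1)}$, and $\OPT_j(E)\le2E(2j/w_{i-1})^j$ for $y^{(i)}$ with $i\ge2$.

Run the algorithm on $y^{(m)}$. Through time $t_{i+1}$ it acts as it would on $y^{(i)}$. So it plays zero through time $t_2$ (throughout, if $m=1$), and
\[
\sum_{t_i<t\le t_{i+1}}|\Delta^j\theta_t|\le2\rho E(2j/w_{i-1})^j\qquad(2\le i<m).
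\]
We have $\sum_{t\le t_m}\theta_t=\sum_{t\le t_m}\binom{t_m-t+j}{j}\Delta^j\theta_t$. For $t>t_i$, the binomial coefficient is at most $(t_m-t+1)^j\le(2w_i)^j$. Hence
\[
\Bigl|\sum_{t\le t_m}\theta_t\Bigr|\le2m\rho E(4j/b)^j\le mE/2.
\]
The data sum to $mE$, so $|S_{t_m}|\ge mE/2$. Since $m\ge\max\{1,\log T/\log b\}$, the result follows. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

For (a), note that the map $y\mapsto\theta$ is linear and causal. Let $w=2A$. For $0\le i<\lfloor T/(2w)\rfloor$, let $y^{(i)}$ equal $1$ on $J_i=(2wi,2wi+w]$, equal $-1$ on the next $w$ steps, and vanish elsewhere. Its response $\theta^{(i)}$ vanishes before $J_i$ and sums to at least $w-A=w/2$ over $J_i$. So it reaches $1/2$ there, and \eqref{eq:taylor} gives $\sum_{t\in J_i}|\Delta^2\theta_t^{(i)}|\ge1/(2w)$.

Let $y=w^{-1}\sum_i\zeta_iy^{(i)}$, with independent uniform signs $\zeta_i$. Its partial sums lie in $[-1,1]$, so the zero path is $1$-balanced. Conditioning on $\zeta_i$ gives $\mathbb E|\Delta^2\theta_t|\ge|\Delta^2\theta_t^{(i)}|/w$. Summing over $t\in J_i$ and over $i$ gives $\mathbb EV\ge\lfloor T/(2w)\rfloor/(2w^2)$, and some choice of signs attains this bound.

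For (b), the path $u_t=1/2$ for $t\ge1$ shows that $\OPT_2(1)\le1$. With $a=\eta(1-\beta)$, heavy ball reads
\[
\Delta\theta_{t+1}-\beta\Delta\theta_t=-a(\theta_t-y_t).
\]
We may assume that $T\ge6$ and $V\le T-3$, since otherwise the claim is immediate. Take second differences, use $|\Delta^2y_t|=2$, and sum absolute values over $3\le t<T$. This gives $a(2(T-3)-V)\le4V$, so $a\le8V/T$.

Let $t_0=\lfloor\min\{T,1/(2\sqrt a)\}\rfloor$. By induction, $|\Delta\theta_t|\le2a(t-1)$ and $|\theta_t|\le at^2\le1/4$ for $1\le t\le t_0$. Hence $|S_{t_0}|\ge t_0/4-1/2$, and
\[
\bigl(1+\max_t|S_t|\bigr)^2\ge\frac1{16}\min\Bigl\{T^2,\frac1{4a}\Bigr\}\ge\frac1{16}\min\Bigl\{T^2,\frac T{32V}\Bigr\}.
\]
This proves the claim. \qed

\end{document}
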